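# Quadratic Depth Lower Bounds for Graph Neural Networks that Discover Structural Hole Spanners

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural Hole Spanners (SHSs) are the nodes that link the communities of a network. Goel, Shen, Tian and Guo define them as the $k$ nodes of highest betweenness centrality, and show that a constant-width message-passing graph neural network needs depth $\Omega(\sqrt n/\log n)$ to find them. We raise this bound to $\Omega(n^2/\log n)$ for every $1\le k\le n/4$. More generally, deterministic models with $b$-bit messages need depth $\Omega(n^2/b)$, which is optimal when only the message size is restricted. Randomized models need depth $\Omega(n^2/(b\log\log n))$. When $k$ is a constant fraction of $n$, both bounds hold even for recovering 51% of the SHSs, and the deterministic bound holds on graphs of constant diameter. All our graphs are undirected and unweighted. The results also improve the known $\Omega(n/\log n)$ round bound for exact betweenness centrality in the CONGEST model.

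## 1. INTRODUCTION

A node that lies between otherwise separate communities controls much of the information that passes among them. Such a node is called a ***Structural Hole Spanner (SHS)*** (Burt, 1992; Lou and Tang, 2013). Goel et al. (2023) identify the SHSs with the $k$ nodes of highest Betweenness Centrality (BC), and train a Graph Neural Network (GNN), GraphSHS, to recognize them. Their Theorem 2 states that such a model, at constant width, needs $\Omega(\sqrt n/\log n)$ layers. On the other hand, $O(n^2/\log n)$ rounds of message passing suffice to give every node the whole graph. We show that the worst case lies at the upper end of this range.

**Challenges:** Two obstacles stand in the way of a superlinear bound.

1. **Scores are easy to approximate.** They can be approximated well in $O(n)$ rounds (Hua et al., 2016). A hard instance must therefore store its information in the low-order digits of the scores.
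2. **Long numbers are easy to compare with randomness.** Two parties can compare private numbers with logarithmic randomized communication. A randomized bound needs scores that depend jointly on both halves of the graph.

This paper makes the following contributions.

- **Optimal deterministic bound.** Discovering the top $k$ nodes with $b$-bit messages requires depth $\Omega(n^2/b)$ for every $1\le k\le n/4$ (Theorem 1). This matches the upper bound in Section 4.4.
- **Nearly optimal randomized bound.** Models with random features or shared randomness require depth $\Omega(n^2/(b\log\log n))$ (Theorem 2).
- **Partial recovery.** For $k=\Theta(n)$, the same bounds hold for finding slightly more than half of the SHSs. This covers the top-5%, top-10% and top-20% tasks of Goel et al.

**Organization.** Earlier work is surveyed in Section 2, and the model and problems are defined in Section 3. Section 4 contains the theorems and their proofs. Section 5 explains their scope, and Section 6 closes with open questions.

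## 2. RELATED WORK

The relevant results come from GNN theory, distributed computing and communication complexity. Table 1 compares the lower bounds.

**Table 1: Lower bounds on depth or rounds for $O(\log n)$-bit messages.**

| Reference | Task | Main idea | Bound |
|---|---|---|---|
| Goel et al. (2023) | Top-$k$ nodes | Reduction from shortest $s$–$t$ path | $\Omega(\sqrt n/\log n)$ |
| Hua et al. (2016) | BC scores | Two-party reduction | $\Omega(n/\log n+\text{diameter})$ |
| Theorem 1 | Top-$k$ nodes or exact scores, deterministic | Distinct sums of unit fractions | $\Omega(n^2/\log n)$ |
| Theorem 2 | Top-$k$ nodes or exact scores, randomized | Inner products encoded in path counts | $\Omega(n^2/(\log n\log\log n))$ |

### 2.1 Graph Neural Network based Bounds

Loukas (2020) showed that lower bounds in the CONGEST model of distributed computing transfer to message-passing GNNs. Goel et al. (2023) applied his shortest-path bound to SHSs by attaching many leaves to two chosen nodes. We borrow their use of leaves in Lemma 2.

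### 2.2 Distributed Computing based Bounds

Hua et al. (2016) proved the strongest earlier bound for BC that we know of, and gave an $O(n)$-round algorithm. Pontecorvi and Ramachandran (2018) obtained $O(n)$ rounds for directed graphs as well. These algorithms either round the path counts or assume that any path count fits in one message, so they are consistent with our results.

Censor-Hillel et al. (2017) proved quadratic and near-quadratic bounds for vertex cover, colouring and two weighted detection problems. We use the standard two-party simulation described in their paper. Their bound for identical subgraph detection is a precedent for comparing two dense graphs across a cut of constant size.

### 2.3 Communication Complexity based Bounds

Hatami et al. (2020) used Fourier analysis to bound the discrepancy of the sign of a three-dimensional inner product. Ghadiri et al. (2024) proved lower bounds for high-precision inner products in higher dimensions. Lemma 4 is an integer variant of these results. We prove it for completeness and do not claim it as new.

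## 3. PRELIMINARIES AND PROBLEM DEFINITIONS

### 3.1 Preliminaries

***Notations.*** Graphs are simple, connected, undirected and unweighted, and logarithms are to base 2. We write $d(s,t)$ for distance and $\sigma_{st}$ for the number of shortest $s$–$t$ paths. The fraction of these paths that have $v$ as an interior node is $\delta_{st}(v)$. Two nodes are *twins* if they have the same closed neighbourhood.

**Definition 1 (Betweenness Centrality; Freeman, 1977).** The score of a node $v$ is
$$BC(v)=\sum_{\{s,t\}}\delta_{st}(v),$$
where the sum is over unordered pairs of distinct nodes. A *top-$k$ set* is a set of $k$ nodes, each scoring at least as much as every node outside the set.

***Message-passing models.*** Each node initially knows $n$, its identifier in $\{1,\dots,n\}$, and its one-hop ego network. This includes all the features used by GraphSHS. In each of $L$ layers, a node sends $b$ bits to each neighbour and updates its state by an arbitrary function. It then outputs the label "SHS" or "normal". A *randomized* model also has shared random bits, and must succeed with probability at least $2/3$ on every graph.

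This definition covers CONGEST algorithms. It also covers GNNs of width $w$ with $b=O(w\log n)$, under the convention of Loukas (2020) that entries have $O(\log n)$ bits: each node sends its embedding and identifier.

***Communication protocols.*** Alice holds $x$ and Bob holds $y$. A deterministic protocol that uses $c$ bits partitions the input pairs into at most $2^c$ rectangles, with a fixed answer on each. A randomized protocol is a mixture of deterministic ones with error at most $1/3$ on every admissible input (Kushilevitz and Nisan, 1997).

### 3.2 Problem Definition

**Problem 1: Discover all SHS nodes.**

***Input:*** An $n$-node graph and an integer $k$ with $1\le k\le n/4$.

***Goal:*** Label exactly the nodes of a top-$k$ set as SHSs.

**Problem 2: Discover a majority of the SHS nodes.**

***Input:*** An $n$-node graph, an integer $k\le n/3$, and a fixed $\varepsilon\in(0,1/2)$.

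***Goal:*** Label at most $k$ nodes as SHSs, so that some top-$k$ set contains more than $(1/2+\varepsilon)k$ of them.

Throughout, $n$ is sufficiently large. In Problem 2, $k$ is also sufficiently large in terms of $\varepsilon$.

## 4. PROPOSED LOWER BOUNDS

We first show that solving either problem lets a model compare the scores of two nodes. We then construct hard comparisons for deterministic and for randomized models.

### 4.1 Core Graphs

Let $Z$ be a clique in a graph $G$. The *profile* of a node $s\notin Z$ is the function $z\mapsto(d(s,z),\sigma_{sz})$ on $Z$. Given an involution $\pi$ of $Z$, a set of nodes outside $Z$ is *$\pi$-symmetric* if its multiset of profiles is unchanged by composition with $\pi$.

**Lemma 1.**

*(a) If $A$ is a union of components of $G-Z$, then all shortest paths between nodes of $A\cup Z$ stay in $A\cup Z$.*

*(b) Suppose that $X$ and $Y$ are $\pi$-symmetric and that no component of $G-Z$ meets both. Then, for every $z\in Z$, the pairs in $X\times Y$ contribute the same total to $BC(z)$ and to $BC(\pi(z))$.*

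**Proof.** A shortest path meets a clique in at most two nodes, and if there are two they are consecutive. This gives (a).

For $s\in X$ and $t\in Y$, every $s$–$t$ path meets $Z$. Hence $d(s,t)=\min_{z\in Z}(d(s,z)+d(z,t))$ and
$$\sigma_{st}=\sum_z\sigma_{sz}\sigma_{zt}-\sum_{(z,z')}\sigma_{sz}\sigma_{z't}.$$
The first sum is over the nodes attaining the minimum. The second is over ordered pairs of distinct nodes of $Z$ with $d(s,z)+1+d(z',t)=d(s,t)$. Moreover, $\delta_{st}(z)=\sigma_{sz}\sigma_{zt}/\sigma_{st}$ if $z$ attains the minimum, and $\delta_{st}(z)=0$ otherwise. Thus the two profiles determine $\delta_{st}$ on $Z$ by a rule that commutes with $\pi$. Summing over $X\times Y$ gives (b). ∎

**Definition 2 (Core).** An *$(h,m)$-core* is a graph $H$ consisting of a clique $K=U\sqcup U'$, with $|U|=|U'|=m$, and at most $h$ other nodes, such that:

1. the nodes of $U$ are twins, and so are the nodes of $U'$;
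2. $V(H)\setminus K$ is $\pi$-symmetric, where $\pi$ is a fixed involution of $K$ that exchanges $U$ and $U'$.

Fix $u\in U$ and put $u'=\pi(u)$. The *gap* of $H$ is $\Delta=BC_H(u)-BC_H(u')$.

**Definition 3 (Core family).** A *core family* assigns a core $H_{x,y}$ with nonzero gap to each admissible input pair $(x,y)$. The cores share $U$, $U'$ and a node set $V_A\sqcup V_B$ with $K\subseteq V_A$, and satisfy the following conditions.

1. Edges inside $V_A$ depend only on $x$, and edges inside $V_B$ depend only on $y$.
2. The cut between $V_A$ and $V_B$ is fixed and has at most six edges.
3. No input-dependent edge touches an endpoint of a cut edge.

The *cost* of the family is the communication complexity of finding the sign of $\Delta$.

**Lemma 2.** *Consider a family of $(h,m)$-cores and a model of depth $L$ with $b$-bit messages. Suppose that either*

*(a) the model solves Problem 1, $m=1$ and $h+2\le n/200$; or*

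*(b) the model solves Problem 2, $m=k$ and $h\le\varepsilon k$.*

*Then the family has cost at most $12bL+1$. The cost is deterministic or randomized according to the model.*

**Proof.** We extend $H=H_{x,y}$ to an $n$-node graph $G$ by adding a fixed set $W$ of nodes, attached to $H$ only at $K$. In both cases, $G[W\cup K]$ will have an automorphism that extends $\pi$.

Any such extension preserves the gap. By Lemma 1(a), pairs inside $H$ contribute as before. Pairs inside $W\cup K$ contribute equally to $u$ and $u'$ by the automorphism. The remaining pairs do so by Lemma 1(b). Hence $BC_G(u)-BC_G(u')=\Delta$.

*Case (a).* Attach $g=\lfloor n/10\rfloor$ leaves to each of $u$ and $u'$. Let
$$f=n-|V(H)|-2g-(k-1)\ge0.545n.$$
If $k=1$, add $f$ nodes adjacent to both $u$ and $u'$. These nodes have score zero. If $k\ge2$, add a path $r_1,\dots,r_{k-1}$, join $r_1$ to $u$ and $u'$, and attach $f$ leaves to $r_{k-1}$.

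Leaves have score zero. A node of $H-K$ receives contributions only from pairs with an endpoint in $H$, so its score is at most $n^2/200$. Each of $u,u'$ scores at least $g(n-g-1)>n^2/200$.

For $k\ge2$, every pair that contributes to $u$ has an endpoint in $H$ or among the leaves of $u$, because $u'$ and $r_1$ are adjacent. Therefore, for every $i$,
$$BC(u)\le gn+n^2/200<1.09\,gn\le2gf\le BC(r_i),$$
and the same holds for $u'$. The unique top-$k$ set thus consists of the nodes $r_i$, if any, and the higher-scoring of $u,u'$. The label of $u$ gives the sign of $\Delta$.

*Case (b).* Add $n-|V(H)|$ nodes, each with neighbourhood $K$. They have score zero. The nodes of $U$ remain twins and have equal scores, as do the nodes of $U'$.

If $\Delta>0$, the $k$ nodes of $U$ score strictly more than all nodes of $U'\cup W$, so every top-$k$ set avoids $U'\cup W$. A correct output then contains more than $(1/2+\varepsilon)k-h\ge k/2$ nodes of $U$. If $\Delta<0$, it contains more than $k/2$ nodes of $U'$, and hence fewer than $k/2$ nodes of $U$. The labels on $U$ give the sign of $\Delta$.

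In both cases, Alice simulates $V_A\cup W$ and Bob simulates $V_B$. By Definition 3, each knows the ego networks of their own nodes. They exchange at most $12b$ bits per layer, and Alice announces the sign. ∎

### 4.2 Deterministic Models: Encoding a Matrix in One Score

We show that the score of one node, in a graph of constant diameter, can take $2^{\Omega(n^2)}$ values. The arithmetic input is the following lemma, which uses a classical deletion argument of Erdős (see Erdős and Selfridge, 1975).

**Lemma 3.** *For all large $J$ and every integer $M\ge J^2$, the numbers $1/(M+1),\dots,1/(M+J)$ have at least $2^{J/3}$ distinct subset sums.*

**Proof.** Let $I=\{M+1,\dots,M+J\}$. For each prime $p\le J$, mark an element $c_p\in I$ of maximum $p$-adic valuation $v_p$. Every other $c\in I$ satisfies $v_p(c)\le v_p(c-c_p)$. The product $\prod_{c\ne c_p}|c-c_p|$ has the form $i!\,(J-1-i)!$, so it divides $(J-1)!$.

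It follows that the product of the unmarked elements with no prime factor above $J$ divides $(J-1)!$. Each of them exceeds $J^2$, so there are at most $J/2$ of them. Only $o(J)$ elements are marked. Hence at least $J/3$ elements have a prime factor $p>J$, and such a prime divides no other element of $I$.

Take two distinct subsets of these elements, and let $p>J$ divide an element of their symmetric difference. The difference of their reciprocal sums has exactly one term of negative $p$-adic valuation, so it is nonzero. ∎

**Theorem 1. A deterministic model with $b$-bit messages needs depth $\Omega(n^2/b)$ for Problem 1, even on graphs of diameter at most $k+18$. It needs depth $\Omega(\varepsilon^2k^2/b)$ for Problem 2, even on graphs of diameter at most 19. In particular, a constant-width GNN needs depth $\Omega(n^2/\log n)$ for Problem 1.**

**Proof.** For every $m\ge1$ and all large $N$, we construct a family of $(O(N),m)$-cores with deterministic cost $\Omega(N^2)$. The implied constants do not depend on $m$.

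*Construction.* For $x\in\{0,1\}^{N\times N}$, the graph $F_x$ has *terminals* $s_1,\dots,s_N,t_1,\dots,t_N$ and four disjoint *chains*. A chain has five layers, and consecutive layers are completely joined. Except as stated in the table, every $s_i$ is joined to the whole first layer and every $t_j$ to the whole last layer.

| Chain | Layer sizes | Special rule | $s_i$–$t_j$ paths of length 6 |
|---|---|---|---|
| 1 | $1,1,m,1,1$ | The middle layer $U$ is a clique | $m$ |
| 2 | $N,N,N,N,N$ | None | $N^5$ |
| 3 | $N,N,1,1,1$ | $s_i$ is joined to only $i$ nodes of the first layer | $iN$ |
| 4 | $1,1,1,1,N$ | $t_j$ is joined to only $j$ nodes of the last layer | $j$ |

Add paths $s_is_i's_i''$ and $t_jt_j't_j''$ on new nodes. Include the edge $s_i''t_j''$ exactly when $x_{ij}=0$. Finally, add a *hub* and join it, by a separate new path of length 3, to each earlier node outside chain 1.

There are $O(N)$ nodes outside $U$. Fix $u\in U$. The hub is within distance 6 of $u$, so every node is within distance 9 of $u$.

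*The score of $u$.* We divide the pairs of nodes into four classes.

1. **Pairs $\{s_i,t_j\}$.** Exactly one path of length at most 6 uses the hub, and it has length 6. Split any path that avoids the hub at its terminals. Every piece has length at least 2, and some piece, running from an $s$-terminal to a $t$-terminal, has length at least 5. A path of length at most 6 is therefore a single piece. It either crosses a chain in 6 steps or uses the edge $s_i''t_j''$ and has length 5. So the pair contributes $x_{ij}/(m+N^5+iN+j+1)$.

2. **Other pairs with both endpoints outside chain 1.** Their distance is at most 6, through the hub. A path through $u$ must cross all of chain 1 between two terminals, which already takes 6 steps. These pairs contribute zero.

3. **Pairs with an endpoint in $U$.** These contribute zero, because the nodes of $U$ are twins.

4. **The remaining pairs.** Each has an endpoint among the four other nodes of chain 1, so there are $O(N)$ such pairs. Each contributes $\alpha/(m\alpha+\beta)$, where $\alpha$ counts its shortest paths through $u$ and $\beta$ counts those that avoid $U$. These paths have bounded length and avoid $U\setminus\{u\}$, so $\alpha,\beta\le N^{O(1)}$.

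With $M=m+N^5+N+1$, we obtain
$$BC_{F_x}(u)=\sum_{i,j}\frac{x_{ij}}{M+(i-1)N+j}+\rho(x),$$
where $\rho(x)$, the total from the fourth class, takes at most $2^{O(N\log N)}$ values. By Lemma 3 with $J=N^2$, the sum takes at least $2^{N^2/3}$ values. Since the sum equals $BC_{F_x}(u)-\rho(x)$, the score $BC_{F_x}(u)$ takes $2^{\Omega(N^2)}$ values.

*The cores.* Take disjoint copies of $F_x$ and $F_y$, with middle layers $U$ and $U'$, and join $U$ completely to $U'$. Call the result $H_{x,y}$. Its diameter is at most 19.

The variable edges of $F_x$ join nodes that are at distance 5 from $u$ even without those edges. So the pair $(d,\sigma)=(d(t,u),\sigma_{tu})$ does not depend on $x$, for any node $t$ of $F_x-U$. The profile of $t$ on $K=U\cup U'$ is $(d,\sigma)$ on $U$ and $(d+1,m\sigma)$ on $U'$. The copy of $t$ in $F_y$ has the mirrored profile. Thus $H_{x,y}$ is a core.

A pair $s\in F_x$, $t\in F_y$ contributes $1/m$ to $u$ if $s\notin U$, and zero otherwise. The symmetric statement holds for $u'$, so these contributions cancel in the gap. By Lemma 1(a), applied to $U$ and to $U'$,
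$$\Delta=BC_{F_x}(u)-BC_{F_y}(u').$$
Let $V_A$ consist of $F_x$, the set $U'$, and the two other neighbours of $U'$. The cut has two edges, and no variable edge touches their endpoints.

*The cost.* Choose matrices $x^1,\dots,x^{2R}$ with strictly increasing scores, where $R=2^{\Omega(N^2)}$. On inputs $i,j\in\{1,\dots,R\}$, Alice uses $x^{2i}$ and Bob uses $x^{2j-1}$. The gap is nonzero, and it is positive exactly when $i\ge j$. No monochromatic rectangle contains two diagonal inputs, so the cost is at least $\log R=\Omega(N^2)$.

Now apply Lemma 2(a) with $N=\Theta(n)$ and Lemma 2(b) with $N=\Theta(\varepsilon k)$. The two extensions in that lemma have diameter at most $k+18$ and 19, respectively. ∎

### 4.3 Randomized Models: Encoding an Inner Product in the Gap

The preceding gap is the difference of two private numbers, so randomized protocols find its sign cheaply. We now make the gap encode an inner product of long integers. Three lemmas are needed.

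**Lemma 4.** *Let $N$ be large and let $\ell\ge\sqrt N$. Alice and Bob hold $x,y\in\mathbb Z^N$, with entries of absolute value at most $2^\ell$ and with $\langle x,y\rangle\ne0$. Finding the sign of $\langle x,y\rangle$ requires $\Omega(N\ell)$ bits of randomized communication.*

**Proof.** Reduce the error to $1/40$ by a constant number of repetitions, and let $c$ be the resulting cost. Set
$$M=2^{\lfloor\ell/3\rfloor},\qquad R=NM,\qquad q=6RM.$$
Let $X,Y$ be independent and uniform in $\{0,\dots,M-1\}^{N-1}$, and put $S=\langle X,Y\rangle/q\in[0,1)$.

For $\tau\in[0,1)$, run the protocol on $x=(2X,\,1-2\lceil q\tau\rceil)$ and $y=(Y,1)$. The entries are in range because $2q\le M^3$. The inner product is odd, and it is negative exactly when $S<\tau$. Let $P_\tau(X,Y)$ be the probability of the answer "negative". Writing $\{\cdot\}$ for the fractional part, we have $\{S-\tau\}=S-\tau+\mathbf 1[S<\tau]$. Therefore
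$$\big|(P_\tau-\tau)-(\{S-\tau\}-S)\big|\le1/40.\tag{1}$$

For $|j|<R$, put $\omega_j=1-|j|/R$, so that $\sum_j\omega_j=R$. The Fejér kernel $\Phi(t)=\sum_j\omega_je^{2\pi\mathrm ijt}$ is nonnegative and has integral 1 over a period. Define
$$\psi(t)=-\sin(4\pi Rt)\,\Phi(t)=-\sum_j\omega_j\sin\big(2\pi(2R+j)t\big).$$
Then $\int_0^1\psi=0$, $\int_0^1|\psi|\le1$, and
$$\int_0^1t\,\psi(t)\,dt=\sum_j\frac{\omega_j}{2\pi(2R+j)}\ge\frac1{6\pi}.$$
By (1), for every $X$ and $Y$,
$$\int_0^1(P_\tau-\tau)\,\psi(S-\tau)\,d\tau\ge\frac1{6\pi}-\frac1{40}>\frac1{40}.$$
Average over $X,Y$ and expand $\psi$. We obtain a value of $\tau$ and a frequency $\theta=(2R+j)/q\in[\frac1{6M},\frac1{2M}]$ such that
$$\Big|\mathbb E\big[(P_\tau-\tau)\,e^{2\pi\mathrm i\theta\langle X,Y\rangle}\big]\Big|>\frac1{40R}.\tag{2}$$

Let $E=(e^{2\pi\mathrm i\theta st})_{0\le s,t<M}$. An entry of $EE^*$ at distance $d\ge1$ from the diagonal is a geometric sum of modulus at most $1/\sin(\pi\theta d)\le3M/d$. Bounding the spectral norm by row sums gives
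$$\|E\|^2\le M+6M(1+\ln M)\le M^{3/2}.$$
The matrix $(e^{2\pi\mathrm i\theta\langle X,Y\rangle})_{X,Y}$ is $E^{\otimes(N-1)}$. Hence every rectangle $\mathcal R$ satisfies
$$\Big|\mathbb E\big[\mathbf 1_{\mathcal R}\,e^{2\pi\mathrm i\theta\langle X,Y\rangle}\big]\Big|\le(\|E\|/M)^{N-1}\le M^{-(N-1)/4}.$$
The function $P_\tau$ is an average of sums of at most $2^c$ rectangle indicators. So the left side of (2) is at most $(2^c+1)M^{-(N-1)/4}$. This yields $c=\Omega(N\log M)=\Omega(N\ell)$. ∎

Next we need to represent long integers as path counts, using few nodes.

**Definition 4 (Counter).** A *counter* of depth $D$ is a graph with layers $0,\dots,D$, where layer 0 is a single *root*. Edges join consecutive layers, and every other node has a neighbour in the preceding layer. The *count* of a node is its number of shortest paths from the root. The counter *realizes* an integer if some subset of its last layer has that total count.

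Prefixing a path increases the depth without changing the realized integers. Prefixing a *diamond*, that is, a 4-cycle crossed between opposite corners, doubles them. Parallel branches with $0,1,\dots,e-1$ diamonds, padded to equal depth, realize all of $0,\dots,2^e-1$ with $O(e^2)$ nodes. If we allow an offset, far fewer nodes suffice.

**Lemma 5.** *For every power of two $\lambda\ge4$, there are an integer $T\ge1$ and a counter with $O(\lambda\log\log\lambda)$ nodes that realizes all of $T,T+1,\dots,T+2^\lambda-1$.*

**Proof.** Say that a layer made of pairs $(i^+,i^-)$ *carries* the vector with entries $\operatorname{count}(i^+)-\operatorname{count}(i^-)$. Suppose that a layer carries $c$, and let $B$ be a $\{0,\pm1\}$-matrix with no zero row. One further layer can carry $Bc$: join the new node $j^\pm$ to $i^\pm$ when $B_{ji}=1$, and to $i^\mp$ when $B_{ji}=-1$.

For $j=0,\dots,\log\lambda$, we produce a layer that carries
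$$c_j=\big(2^{\,i\lambda/2^j}\big)_{0\le i<2^j}.$$
Two layers after the root suffice to create counts 2 and 1, which carry $c_0=(1)$.

For the step from $j$ to $j+1$, put $e=\lambda/2^{j+1}$. The entries of $c_{j+1}$ are those of $c_j$ together with those of $2^ec_j$. First use one layer to obtain $(c_j,c_j,c_j)$.

For $1\le i\le j+1$, take the block-diagonal matrix of order $2^{j+1}$ whose blocks are Sylvester–Hadamard matrices of order $2^i$. Its square is $2^iI$. Applying it twice to the last two copies, while copying the first, multiplies those two copies by $2^i$. After $\lceil e/(j+1)\rceil$ such operations we reach $(c_j,2^ec_j,2^ec_j)$. One more layer selects $c_{j+1}$.

Each layer in this step has at most $6\cdot2^j$ nodes, so the step uses $O(2^j+\lambda/(j+1))$ nodes. The sum over $j<\log\lambda$ is $O(\lambda\log\log\lambda)$.

The last layer carries $(1,2,4,\dots,2^{\lambda-1})$. Let $T$ be the total count of its minus nodes. Choosing one node from each pair gives any of the required totals. ∎

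Finally, we need a Cauchy matrix whose inverse is not too large. We space its parameters almost geometrically, as in Newman's (1964) rational approximation of $|x|$.

**Lemma 6.** *Let $N=r^2$ with $r\ge2$, and let $p_1,\dots,p_N$ be the integers $(r+a)2^e$ with $0\le a,e<r$. These are distinct and less than $2^{2r}$. The matrix $C=(1/(p_i+p_j))$ is invertible, and the entries of $C^{-1}$ have absolute value at most $2^{O(r\log r)}$.*

**Proof.** The claims about the $p_i$ follow from $r\le r+a<2r$. The classical formula for the inverse of a Cauchy matrix (Schechter, 1959) gives
$$(C^{-1})_{ij}=\frac{4p_ip_j}{p_i+p_j}\,\Pi_i\Pi_j,\qquad\Pi_i=\prod_{l\ne i}\frac{p_i+p_l}{p_i-p_l}.$$
At most $3r$ factors of $\Pi_i$ involve exponents $e$ that differ by at most one. Each of these has absolute value at most $8r$.

For each $d\ge2$, at most $2r$ factors involve exponents that differ by $d$. In such a factor, the smaller parameter divided by the larger is some $\rho\le2^{1-d}\le1/2$. The factor has absolute value $(1+\rho)/(1-\rho)\le\exp(4\rho)$.

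Consequently $|\Pi_i|\le(8r)^{3r}\exp(8r)$, and the bound follows. ∎

**Theorem 2. A randomized model with $b$-bit messages needs depth $\Omega\big(n^2/(b\log\log n)\big)$ for Problem 1, and depth $\Omega\big(\varepsilon^2k^2/(b\log\log n)\big)$ for Problem 2.**

**Proof.** Let $N=r^2$ be large, let $\ell=\lfloor N/\log\log N\rfloor$, and let $1\le m\le2^N$. For the inputs of Lemma 4, we construct a family of $(O(N),m)$-cores whose gap has the sign of $\langle x,y\rangle$.

*Preparing the inputs.* Put $\Lambda=N^22^\ell$. Alice rounds $\Lambda C^{-1}x$ to a nearest integer vector $a$. Since $r\log r=o(\ell)$, Lemma 6 gives $|a_i|<2^{3\ell}$. The matrix $C$ is symmetric with entries in $(0,1)$, so
$$|a^{\mathsf T}Cy-\Lambda\langle x,y\rangle|\le\Lambda/2.$$
It follows that
$$a^{\mathsf T}Cy\ \text{ has the sign of }\ \langle x,y\rangle,\qquad|a^{\mathsf T}Cy|\ge1.\tag{3}$$

Take the counter of Lemma 5, where $\lambda$ is the least power of two with $\lambda\ge3\ell$. It has $O(N)$ nodes. Its offset satisfies $T\le2^{O(N)}$, because distinct shortest paths from the root have distinct node sets. This counter realizes all the numbers
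$$\alpha_i^\pm=T+\max(\pm a_i,0),\qquad\beta_j^\pm=T+\max(\pm y_j,0).$$
Set $\Gamma=(T+2^{3\ell})^2$, and let $Q$ be the least power of two greater than $8mN^2\Gamma^2$. Then $\log Q=O(N)$.

*Construction.* Start with the clique $Z=U\cup U'\cup\{z_1,z_2,g_+,g_-\}$, where $|U|=|U'|=m$. Its six *ports* are $U$, $U'$ and the four single nodes. Each player has one counter for each port, with its root joined to all nodes of that port. The counters are as follows.

- At $U$ and $U'$, both players use identical copies of the counter from Lemma 5.
- At $g_+$ and $g_-$, both use $\log Q$ diamonds in series, which realize $Q$.
- Alice at $z_1$ and Bob at $z_2$ use a counter that realizes $Qp$ for all integers $0\le p<2^{2r}$. This takes $O(\log Q+r^2)$ nodes.
- Alice at $z_2$ and Bob at $z_1$ use a path, which realizes 1.

Prefix paths of positive length so that all twelve counters have the same depth $D$, with $2\le D=O(N)$. The counters do not depend on the inputs.

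Now add *terminals*. A terminal is joined to a subset of the last layer of each of its owner's counters. The total count of that subset is its *weight* at the corresponding port. For all $1\le i,j\le N$ and all signs $\eta,\zeta\in\{+,-\}$, create the following terminals.

| Owner | Terminal | $U$ | $U'$ | $z_1$ | $z_2$ | $g_+,g_-$ |
|---|---|---|---|---|---|---|
| Alice | $s_i^\eta$ | $\alpha_i^\eta$ | $\alpha_i^\eta$ | $Qp_i$ | $1$ | $Q$ at $g_\eta$, $0$ at the other |
| Bob | $t_j^\zeta$ | $\beta_j^\zeta$ | $0$ | $1$ | $Qp_j$ | $Q$ at $g_{-\zeta}$, $0$ at the other |
| Bob | $\bar t_j^\zeta$ | $0$ | $\beta_j^\zeta$ | $1$ | $Qp_j$ | $Q$ at $g_\zeta$, $0$ at the other |

Equal weights in identical counters are realized by corresponding subsets. The resulting graph $H$ has $O(N)$ nodes outside $K=U\cup U'$.

Let $A_0$ and $A_1$ be Alice's counter nodes and terminals, and put $A=A_0\cup A_1$. Define $B_0$, $B_1$ and $B$ in the same way for Bob. Let $V_A$ consist of $A$, $Z$ and the roots of Bob's six counters. The cut has six edges, and the three conditions of Definition 3 hold.

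*Cancellation.* Extend $\pi$ to two involutions of $Z$. The first, $\pi_A$, fixes $z_1,z_2,g_+,g_-$. The second, $\pi_B$, fixes $z_1,z_2$ and exchanges $g_+$ with $g_-$.

By the table, $\pi_A$ extends to an automorphism of $H[A\cup Z]$ that fixes every terminal. Likewise, $\pi_B$ extends to an automorphism of $H[B\cup Z]$ that exchanges $t_j^\zeta$ with $\bar t_j^\zeta$. By Lemma 1(a), pairs inside $A\cup Z$ contribute a total of zero to $\Delta$, and so do pairs inside $B\cup Z$. The same automorphisms show that $V(H)\setminus K$ is $\pi$-symmetric, so $H$ is a core.

Consider a node in layer $i$ of a counter at port $P$, and let $c$ be its count. Its profile on $Z$ is $(i+1,c)$ on $P$ and $(i+2,c|P|)$ elsewhere. Hence $A_0$ and $B_0$ are symmetric under both $\pi_A$ and $\pi_B$. Also, $A$ is $\pi_A$-symmetric and $B_1$ is $\pi_B$-symmetric.

Apply Lemma 1(b) to $A\times B_0$ with $\pi_A$, and to $A_0\times B_1$ with $\pi_B$. Both sets of pairs contribute zero to $\Delta$. Only the pairs in $A_1\times B_1$ remain.

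*The gap.* Every terminal is at distance $D+2$ from $Z$. Its number of paths of that length to a node $z\in Z$ is its weight at the port of $z$. All terminals have positive weight at $z_1$. Thus terminals of different owners are at distance $2D+4$, and each shortest path between them meets $Z$ exactly once. The number of these paths through $z$ is the product of the two weights.

Fix $i,j,\eta,\zeta$, and write
$$\gamma=\alpha_i^\eta\beta_j^\zeta\le\Gamma,\qquad\sigma=m\gamma+Q(p_i+p_j).$$
If $\eta=\zeta$, the pair $\{s_i^\eta,t_j^\zeta\}$ contributes $\gamma/\sigma$ to $u$, and the pair $\{s_i^\eta,\bar t_j^\zeta\}$ contributes $\gamma/(\sigma+Q^2)$ to $u'$. If $\eta\ne\zeta$, the two denominators are exchanged. In either case, the first pair contributes nothing to $u'$ and the second nothing to $u$. Their joint contribution to $\Delta$ is therefore
$$\eta\zeta\left(\frac\gamma\sigma-\frac\gamma{\sigma+Q^2}\right).$$
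This differs from $\eta\zeta\gamma/(Q(p_i+p_j))$ by at most $(m\gamma^2+\gamma)/Q^2\le2m\Gamma^2/Q^2$.

The offsets $T$ cancel when we sum over the signs, since $\sum_{\eta,\zeta}\eta\zeta\,\alpha_i^\eta\beta_j^\zeta=a_iy_j$. Summing over all $4N^2$ choices of $i,j,\eta,\zeta$ gives
$$\left|\Delta-\frac{a^{\mathsf T}Cy}{Q}\right|\le\frac{8mN^2\Gamma^2}{Q^2}<\frac1Q.$$
By (3), the gap is nonzero and has the sign of $\langle x,y\rangle$.

By Lemma 4, the family has randomized cost $\Omega(N\ell)=\Omega(N^2/\log\log N)$. Apply Lemma 2(a) with $N=\Theta(n)$ and Lemma 2(b) with $N=\Theta(\varepsilon k)$. In the second case, $m=k\le2^N$ holds because $k$ is large. ∎

### 4.4 Complexity Analysis

***Optimality.*** Suppose that $5\lceil\log n\rceil\le b\le n$. Each node can split its row of the adjacency matrix into $O(n/b)$ packets of $b$ bits, each tagged with its identifier and a position. Standard pipelining on a breadth-first search tree delivers $P$ packets to all nodes in $O(P+n)$ rounds (Peleg, 2000). Every node then knows the graph and computes the same top-$k$ set.

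This takes depth $O(n^2/b)$. In the model of Section 3.1 and for this range of $b$, the deterministic complexity of Problem 1 is therefore $\Theta(n^2/b)$. Randomness can save at most a factor $O(\log\log n)$.

***Exact scores.*** In both families, Alice owns $u$ and $u'$. She can therefore find the sign of the gap whenever each node outputs its own exact score. Computing exact BC in CONGEST thus takes $\Theta(n^2/\log n)$ rounds deterministically, and $\Omega(n^2/(\log n\log\log n))$ rounds with randomness.

## 5. DISCUSSION

The lower bounds hold for all aggregation and update functions, so they do not depend on how a model is trained. Three limits on their scope should be noted.

1. They are worst-case bounds for the exact ranking by BC. The hard families contain dense graphs with very close scores, and we make no claim about tasks that treat nearly equal scores as ties.
2. The diameter guarantees belong to Theorem 1 only. The graphs in Theorem 2 have large diameter.
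3. The matching upper bound lets a node store the whole graph. A GNN whose state is also limited to constant width obeys our lower bounds, but it may be weaker still.

## 6. CONCLUSION

We improved the depth lower bound for discovering SHSs at constant width from $\Omega(\sqrt n/\log n)$ to $\Omega(n^2/\log n)$. For deterministic message passing, finding even the single most central node is as hard in the worst case as collecting the entire graph. Randomization changes this by at most a factor $O(\log\log n)$. When the SHSs form a constant fraction of the nodes, the same bounds apply to finding a $1/2+\varepsilon$ fraction of them.

Two questions remain open: whether randomness really saves the factor $\log\log n$, and how much depth randomized models need on graphs of constant diameter.
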